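\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\hd}{h^{\dagger}}

\title{\LARGE \bf Three-Threshold Control for Tiered Remote Patient Monitoring\\ with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the two-tier remote patient monitoring (RPM) model of Chandak, Thapa, Bambos and Scheinker with its switching costs included. Health moves up or down one level per period until it reaches a critical state. We assume that intensive monitoring is costlier and more effective than ordinary monitoring, and that the critical state is worse than ordinary monitoring forever. For constant transition probabilities, every discount factor and any finite or infinite number of health states, an optimal policy has three explicit thresholds. It starts intensive monitoring in a band of health states and stops it at a higher state. For health-dependent probabilities, this structure holds for all costs if and only if an explicit one-step benefit is nonincreasing in health. With constant probabilities and no switching costs, one threshold suffices. This proves the conjecture that the restriction on the discount factor in the earlier threshold theorem is unnecessary. In contrast, the two-threshold form anticipated for positive switching costs can fail. Under the monotonicity condition we determine exactly when it is optimal for all costs, and show that the best two-threshold policy loses at most a factor $(1+\sqrt5)/2$. This constant is sharp.
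\end{abstract}

\section{Introduction}

Remote Patient Monitoring (RPM) lets a clinical team follow patients at home through networked sensors \cite{Farias}. Its benefits are well documented for some conditions, diabetes among them \cite{Maiorino}. Close monitoring is also a burden on the patient \cite{Heckman}, so a service has to decide when the extra attention is worthwhile. Changing the level of monitoring can carry its own cost, for example when a device must be fitted or a care team assigned.

Chandak, Thapa, Bambos and Scheinker \cite{Chandak} model this decision as the discounted control of a random walk, with an ordinary and an intensive tier. Their main theorem gives conditions under which intensive monitoring should be used exactly at and below a health threshold. It requires zero switching costs, infinitely many health states, constant transition probabilities, and a downward drift in the ordinary tier. It also requires an inequality that fails for discount factors close to one. They conjecture that this inequality can be dropped. For positive switching costs they anticipate, on numerical evidence, an optimal policy with two thresholds. The threshold theorems in later work on multidimensional health \cite{Multi} and on learning \cite{Tamizholi} still assume a large state space, a small discount factor and free switching.

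In this paper we treat the model with arbitrary nonnegative switching costs, any discount factor and any number of health states. Under Assumption \ref{as:main} below, we prove the following.
\begin{itemize}[leftmargin=*]
\item The optimal policy has \emph{three} thresholds for all costs if and only if a one-step benefit function $\eta$ is nonincreasing (Theorem \ref{thm:main}). Constant probabilities always satisfy this condition. When it holds, the thresholds are optimizers of explicit ratios (Theorem \ref{thm:formulas}).
\item The conjecture of \cite{Chandak} for zero switching costs is true. With constant probabilities and infinitely many states, a linear recursion gives the threshold (Theorem \ref{thm:single}).
\item The two-threshold form is false in general. A patient can be so close to the critical state that switching is no longer worth its price. For nonincreasing $\eta$, we find the largest possible extent of this zone (Theorem \ref{thm:zone}) and the worst-case loss from using two thresholds (Theorem \ref{thm:golden}).
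\end{itemize}

Two-threshold, or hysteretic, rules are classical in queueing control \cite{Lu,Hipp,Kitaev}. Those results produce policies that are monotone in the state, which the optimal policy here need not be. Two-mode switching has also been studied for diffusions \cite{Bayraktar,Xia}. The closest work of this kind is by Dalang and Vinckenbosch \cite{Dalang}, who optimize the undiscounted exit time of a Brownian motion from an interval using two opposite drifts. They find switching bands that stay away from the absorbing boundary. At the critical switching cost, their band shrinks to the point where the two no-switching values differ most. Both phenomena reappear below. Their solution uses symmetry and smooth fit, whereas we use comparison arguments that allow health-dependent dynamics. The ratio method behind Theorem \ref{thm:formulas} comes from optimal stopping \cite{Beibel,Dayanik}.

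Section \ref{sec:model} sets up the model. Section \ref{sec:analysis} describes the optimal policy. Section \ref{sec:performance} bounds the loss of two-threshold policies and works through two examples. Section \ref{sec:conclusions} lists open extensions, and all proofs are in Appendix \ref{app:proofs}.

\section{The RPM Service Model}\label{sec:model}

We use the model of \cite{Chandak}, and allow its probabilities to depend on health. Fix $H\in\{1,2,\dots\}\cup\{\infty\}$ and let $I=\{h\in\mathbb Z:1\le h\le H\}$. The state $(m,h)$ consists of a {\bf monitoring state} $m\in\{o,i\}$, ordinary or intensive, and a {\bf health state} $h\in I\cup\{0\}$. We write $h^+=\min\{h+1,H\}$. Intervals of health states contain integers only.

\smallskip
\noindent\textbf{1. At the critical state $\mathbf{h=0}$:} The cost $C_c$ is paid and the process ends. We call this time $T$.

\smallskip
\noindent\textbf{2. At a state $\mathbf{h\in I}$:} The service picks the tier $m'$ for the current period.
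\begin{enumerate}[label=\alph*)]
\item It pays the monitoring cost $C_{m'}$.
\item It also pays $K=C_{o\to i}$ if it \emph{escalates} from $o$ to $i$, or $L=C_{i\to o}$ if it \emph{de-escalates} from $i$ to $o$.
\item The next state is $(m',h^+)$ with probability $\lambda_{m'}(h)$, and $(m',h-1)$ with probability $\mu_{m'}(h)=1-\lambda_{m'}(h)$.
\end{enumerate}
Costs are discounted by $\gamma\in(0,1)$ per period, with $\gamma^\infty=0$. The following assumption is in force throughout.

\begin{assumption}\label{as:main}
\leavevmode
\begin{enumerate}[label=\alph*)]
\item $0<\lambda_o(h)<\lambda_i(h)<1$ for all $h\in I$.
\item The costs are {\bf admissible}: $0\le C_o<C_i$, $K\ge0$, $L\ge 0$ and $C_c>C_o/(1-\gamma)$.
\end{enumerate}
\end{assumption}

The last inequality says that reaching the critical state is worse than ordinary monitoring forever. In the case $C_o=0$ analyzed in \cite{Chandak}, it only asks that $C_c>0$. We call the service {\bf homogeneous} if $\lambda_o$ and $\lambda_i$ do not depend on $h$.

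\subsection{Optimal Monitoring Control}

Set
$$c=C_i-C_o>0,\qquad R=C_c-\frac{C_o}{1-\gamma}>0.$$
Since $\sum_{t<T}\gamma^tC_o+\gamma^TC_c=C_o/(1-\gamma)+\gamma^TR$, replacing $(C_o,C_i,C_c)$ by $(0,c,R)$ lowers the cost of every policy by the same constant. Let $V^*(m,h)$ be the optimal expected cost, and let $V_m(h)=V^*(m,h)-C_o/(1-\gamma)$ be its \emph{normalized} version. Define
$$P_mF(h)=\gamma\big[\lambda_m(h)F(h^+)+\mu_m(h)F(h-1)\big],$$
and put $Q_o=P_oV_o$ and $Q_i=c+P_iV_i$.

We use two standard facts about discounted problems with bounded costs \cite[Ch.~6]{Puterman}. First, $(V_o,V_i)$ is the unique bounded solution of $V_o(0)=V_i(0)=R$ and, on $I$,
\begin{equation}\label{eq:dp}
\begin{aligned}
V_o&=\min\{Q_o,\;K+Q_i\},\\
V_i&=\min\{Q_i,\;L+Q_o\}.
\end{aligned}
\end{equation}
Second, a stationary policy is optimal from every state, among all history-dependent strategies, if and only if it attains these minima everywhere.

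Let $\Delta=Q_o-Q_i$. We denote by $\pi^*$ the optimal policy that keeps the current tier in case of a tie. It escalates on $E$ and de-escalates on $S$, where
$$E=\{h\in I:\Delta(h)>K\},\quad S=\{h\in I:\Delta(h)<-L\}.$$

\subsection{Threshold Policies}

\begin{definition}
The {\bf three-threshold policy} $\pi_{a,b,s}$ escalates exactly when $a\le h\le b$, and de-escalates exactly when $h\ge s$. We write $(a,b)=(1,0)$ if it never escalates and $s=\infty$ if it never de-escalates. A {\bf two-threshold policy} is one with $a=1$. A {\bf single-threshold policy} has the form $\pi_{1,\bar h,\bar h+1}$ with $0\le\bar h\le\infty$, so it uses tier $i$ exactly when $h\le\bar h$.
\end{definition}

\section{Structural Analysis}\label{sec:analysis}

Let $\psi_m(h)=\EE[\gamma^T\mid h_0=h]$ when tier $m$ is used forever. The normalized costs of never switching are
$$J_o=R\psi_o,\qquad J_i=R\psi_i+\frac{c}{1-\gamma}(1-\psi_i).$$
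Define $\chi_m$ by $\chi_m(0)=0$, $\chi_m(1)=1$ and $\chi_m(h)=P_m\chi_m(h)$ for $1\le h<H$. The {\bf one-step benefit} of intensive monitoring is $\eta=(P_o-P_i)\psi_o$, that is,
$$\eta(h)=\gamma\big(\lambda_i(h)-\lambda_o(h)\big)\big(\psi_o(h-1)-\psi_o(h^+)\big)>0.$$
It is the amount by which a single intensive period lowers $\EE[\gamma^T]$ for a patient who is otherwise monitored ordinarily. It does not depend on the costs.

\begin{lemma}\label{lem:eta}
\leavevmode
\begin{enumerate}[label=\alph*)]
\item The function $\eta$ is decreasing if $\lambda_i-\lambda_o$ is nonincreasing and $\lambda_o(h)-\lambda_o(h-1)\le(1-\gamma)/(2\gamma)$ for all $h\ge2$ in $I$. In particular, $\eta$ is decreasing for every homogeneous service.
\item For a homogeneous service, let $\phi_m<1<\xi_m$ be the roots of $\gamma\lambda_mx^2-x+\gamma\mu_m=0$. Then
$$\psi_m(h)=\frac{\phi_m^h+\epsilon_m\xi_m^h}{1+\epsilon_m},\quad
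\chi_m(h)=\frac{\xi_m^h-\phi_m^h}{\xi_m-\phi_m},$$
where $\epsilon_m=(\phi_m/\xi_m)^H(1-\phi_m)/(\xi_m-1)$, which is zero for $H=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

Our main result is that monotonicity of $\eta$ is exactly the condition for threshold structure.

\begin{theorem}\label{thm:main}
Fix $H$, $\gamma$ and the transition probabilities. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The function $\eta$ is nonincreasing on $I$.
\item For all admissible costs, $\pi^*=\pi_{a,b,s}$ for some thresholds with $b<s$, and $a=1$ if $K=0$.
\item For all admissible costs with $C_o=K=L=0$, some single-threshold policy is optimal.
\end{enumerate}
In particular, (ii) holds for every homogeneous service.
\end{theorem}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

The argument in \cite{Chandak} shows that $\Delta$ is nonincreasing. With switching costs this can be false, as an example in Section \ref{sec:performance} shows. We start instead from the highest state $b$ at which $\pi^*$ escalates. Above $b$, the function $V_o$ is a multiple of $\psi_o$. Comparing $V_i$ with that same multiple then determines the policy below $b$.

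We next return to zero switching costs. For a homogeneous service with $H=\infty$, $\lambda_o<1/2$ and $C_o=K=L=0$, Theorem 2 of \cite{Chandak} gives a positive threshold under the two conditions
\begin{equation}\label{eq:old}
\gamma(\lambda_i-\lambda_o)(1-\phi_o^2)>\frac{C_i}{C_c},\quad
\frac{\gamma\mu_o(1+\gamma\mu_o)}{1-\gamma^2\lambda_o\mu_o}\le1.
\end{equation}
The second is equivalent to $\gamma(1+\gamma)\mu_o\le1$. The next theorem removes it, along with the restrictions on $H$ and $\lambda_o$.

\begin{theorem}\label{thm:single}
Consider a homogeneous service with $K=L=0$.
\begin{enumerate}[label=\alph*)]
\item For every $H$ and $\gamma$, the single-threshold policy with $\bar h=b$ is optimal, and $\bar h\ge1$ if and only if $\eta(1)>c/R$.
\item Let $H=\infty$, so that $\eta(1)=\gamma(\lambda_i-\lambda_o)(1-\phi_o^2)$. Define $\rho_0=\phi_o/\eta(1)$, $\rho_1=1/\eta(1)$ and
\begin{equation}\label{eq:rho}
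\gamma\mu_i\,\rho_{n+1}=\rho_n-\gamma\lambda_i\,\rho_{n-1}-1.
\end{equation}
This sequence is strictly increasing, and $\bar h$ is the number of $n\ge1$ with $\rho_n<R/c$. As $R/c\to\infty$ with $\gamma,\lambda_o,\lambda_i$ fixed,
$$\bar h=\frac{\log(R/c)}{\log(1/\phi_i)}+O(1).$$
\end{enumerate}
\end{theorem}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

With switching costs, the thresholds can still be found without solving \eqref{eq:dp}. For $h\in I$ and $k\in I\cup\{\infty\}$ with $h<k$, let
$$\alpha(h,k)=\frac{K+J_i(h)-\frac{\chi_i(h)}{\chi_i(k)}\big(J_i(k)-L\big)}{\psi_o(h)-\frac{\chi_i(h)}{\chi_i(k)}\psi_o(k)}.$$
Here and below, any term divided by $\chi_m(\infty)$ is zero.

\begin{theorem}\label{thm:formulas}
Let $\eta$ be nonincreasing, let $\pi^*=\pi_{a,b,s}$, and set $A=\min\{R,\inf_{h<k}\alpha(h,k)\}$.
\begin{enumerate}[label=\alph*)]
\item We have $b\ge1$ if and only if $A<R$. In that case the infimum is attained, and $b$ is the smallest $h$ in a minimizing pair.
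\item The threshold $s$ is the largest maximizer of
$$\frac{J_i(k)-L-A\psi_o(k)}{\chi_i(k)}$$
over $k\in I\cup\{\infty\}$ with $k>b$. Call the maximum $B$.
\item If $b\ge1$, then $a$ is the largest maximizer over $[1,b]$ of
$$\frac{J_o(h)-K-J_i(h)+B\chi_i(h)}{\chi_o(h)}.$$
\end{enumerate}
\end{theorem}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

Part a) extends the first condition in \eqref{eq:old} to the full model. It remains to decide whether the lowest threshold is ever needed. Let $\Psi=\psi_o-\psi_i$. This function is positive on $I$ and at most $\gamma^h$. It therefore has a smallest maximizer $\hd\in I$, which does not depend on the costs.

\begin{theorem}\label{thm:zone}
Let $\eta$ be nonincreasing.
\begin{enumerate}[label=\alph*)]
\item For all admissible costs, some optimal three-threshold policy has its lowest threshold at most $\hd$.
\item The bound is attained. If
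\begin{equation}\label{eq:window}
R\max_{0\le h<\hd}\Psi(h)<K<R\Psi(\hd)-\frac{c}{1-\gamma},
\end{equation}
then every optimal stationary policy escalates at some state, and none escalates below $\hd$.
\item An optimal two-threshold policy exists for all admissible costs if and only if $\hd=1$. For a homogeneous service with $H=\infty$,
$$\hd=\left\lceil\frac{\log\big((1-\phi_i)/(1-\phi_o)\big)}{\log(\phi_o/\phi_i)}\right\rceil,$$
and $\hd=1$ if and only if $\phi_o+\phi_i\le1$.
\end{enumerate}
\end{theorem}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

In the regime $\lambda_o<1/2$ of \cite{Chandak}, we have $\phi_o\to1$ as $\gamma\to1$, while $\phi_i\ge\gamma\mu_i$. So for every $\gamma$ close enough to one, two thresholds are insufficient for some costs.

\section{Performance}\label{sec:performance}

Health changes one level at a time, so under $\pi^*$ a patient in the ordinary tier cannot fall through the band $[a,b]$. The lowest threshold therefore matters only for patients who enter the service in the ordinary tier below $a$. A two-threshold policy must either escalate all such patients or give up escalation altogether. The next theorem gives the exact worst-case price of this choice. Let $\Phi=(1+\sqrt5)/2$.

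\begin{theorem}\label{thm:golden}
Let $\eta$ be nonincreasing. For all admissible costs, there is a two-threshold policy whose cost is at most $\Phi\,V^*(m,h)$ from every state $(m,h)$. No smaller constant has this property, even among homogeneous services with $H=\infty$, $\lambda_o<1/2$ and $C_o=L=0$.
\end{theorem}
\begin{proof} Given in Appendix \ref{app:proofs}. \end{proof}

We now evaluate the formulas for $\gamma=0.9$, $\lambda_o=0.2$, $C_o=0$ and $C_i=1$, values used in \cite{Chandak}, with $H=\infty$. Here $\gamma(1+\gamma)\mu_o=1.368$, so the second condition in \eqref{eq:old} fails.

First take $\lambda_i=0.3$ and $K=L=0$. Recursion \eqref{eq:rho} gives
$$(\rho_1,\rho_2,\rho_3,\rho_4)\approx(40.06,\ 47.40,\ 56.49,\ 67.76).$$
Thus $\bar h=0$ for $C_c=20$ and $\bar h=3$ for $C_c=60$. These are also the thresholds found numerically in \cite{Chandak} for $H=6$.

Next take $\lambda_i=0.4$. Then $\phi_o\approx0.8501$, $\phi_i\approx0.7339$, $\hd=4$ and
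$$(\Psi(1),\dots,\Psi(4))\approx(0.1162,\ 0.1840,\ 0.2190,\ 0.2321).$$
Condition \eqref{eq:window} holds for $C_c=1000$, $K=220$ and any $L$. By Theorem \ref{thm:zone}, escalation is optimal at $h=4$ and strictly suboptimal at $h=1,2,3$. In particular $\Delta(3)<\Delta(4)$, and no two-threshold policy is optimal.

\section{Conclusions and Extensions}\label{sec:conclusions}

Under Assumption \ref{as:main}, threshold structure in the two-tier service is governed by the one-step benefit $\eta$. When $\eta$ is nonincreasing, as it is for constant probabilities, three thresholds always suffice. Two suffice when escalation is free, and one suffices when both switches are free.

Several extensions remain open here. We have kept the costs independent of health and considered only two tiers. Our proofs also rely on health moving one level at a time. If sudden deterioration were allowed, a patient could jump over the escalation band, and the lowest threshold would affect patients who enroll in good health. It would also be useful to find a counterpart of $\eta$ for the multidimensional model of \cite{Multi}.

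\appendices

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

All costs in this appendix are normalized. We first record two forms of the maximum principle.

\begin{lemma}\label{lem:max}
Let $F$ be bounded and $m\in\{o,i\}$.
\begin{enumerate}[label=\alph*)]
\item Suppose $F\le P_mF$ on a set $I'\subseteq I$, and $F\le0$ at all states outside $I'$ that are adjacent to $I'$. Then $F\le0$ on $I'$.
\item Let $n\in I$. Suppose $F\ge0$ on $[0,n]$, $F(n)=0$, and $F\le P_mF$ on $[1,n-1]$. Then $F(h)\le\gamma F(h-1)$ for $1\le h\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a), the number $M=\max\{0,\sup_{I'}F\}$ satisfies $M\le\gamma M$. For b), use downward induction from the trivial case $h=n$. If $F(h+1)\le F(h)$, then $F(h)\le\lambda_m(h)F(h)+\gamma\mu_m(h)F(h-1)$, which is the claim at $h$.
\end{proof}

Let $T_k$ be the first time that health equals $k$ when tier $m$ is used forever, with $T_k=\infty$ if this never happens. Starting from $h$,
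$$\EE[\gamma^{T_k}]=\begin{cases}\psi_m(h)/\psi_m(k),&k\le h,\\ \chi_m(h)/\chi_m(k),&k>h.\end{cases}$$
The first case is the strong Markov property, as in \cite[Lemma 1]{Chandak}. It implies $0<\psi_m(h)\le\gamma\psi_m(h-1)$. The second case is optional stopping. Note that $\chi_m$ is strictly increasing, by induction on its recursion.

Consider keeping tier $m$ until health first equals $k$, and acting optimally from then on. For $0\le k<h$ this gives
\begin{equation}\label{eq:down}
V_o(h)\le Q_o(h)\le\frac{\psi_o(h)}{\psi_o(k)}V_o(k).
\end{equation}
For $1\le h<k$ with $k\in I\cup\{\infty\}$, it gives
\begin{equation}\label{eq:up}
V_m(h)\le Q_m(h)\le J_m(h)-\frac{\chi_m(h)}{\chi_m(k)}(J_m-V_m)(k).
\end{equation}
Equality holds throughout \eqref{eq:down} if some optimal policy never escalates above $k$. Equality holds throughout \eqref{eq:up} if $\pi^*$ never leaves tier $m$ below $k$. In particular, $0\le V_m\le J_m$.

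Let $D=V_o-V_i$. By \eqref{eq:dp}, $D(0)=0$ and
\begin{equation}\label{eq:clip}
D=\min\{K,\max\{-L,\Delta\}\}\quad\text{on }I.
\end{equation}
The definition of $\Delta$ gives the two identities
\begin{align}
\Delta&=P_iD+(P_o-P_i)V_o-c,\label{eq:id1}\\
\Delta&=P_oD+(P_o-P_i)V_i-c.\label{eq:id2}
\end{align}
For any $F$, the value $(P_o-P_i)F(h)$ is a positive multiple of $F(h-1)-F(h^+)$. Hence $P_o\psi_i>P_i\psi_i=\psi_i$ on $I$. Value iteration for \eqref{eq:dp}, started from $R\psi_i$ in both tiers, therefore stays above $R\psi_i$. It follows that
\begin{equation}\label{eq:lower}
V_m\ge R\psi_i,\qquad Q_m\ge R\psi_i.
\end{equation}

Finally, let $G(h,k)$ be the expected discounted number of visits to $k\in I$ from $h$ when tier $i$ is used forever, so that $G(0,k)=0$. If $F$ is bounded and $F(0)=0$, iteration gives
\begin{equation}\label{eq:green}
F(h)=\sum_{k\in I}G(h,k)\,(F-P_iF)(k).
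\end{equation}
Since $\Psi(0)=0$ and $\Psi-P_i\Psi=\eta$, this shows that $\Psi>0$ on $I$.

\subsection{Proof for Lemma \ref{lem:eta}}
\begin{proof}
a) Let $u(h)=\psi_o(h-1)-\psi_o(h)>0$ for $h\in I$, with $u(H+1)=0$ if $H<\infty$. Let $w(h)=u(h)-u(h+1)$. The equation $\psi_o=P_o\psi_o$ reads
$$(1-\gamma)\psi_o(h)=\gamma\mu_o(h)u(h)-\gamma\lambda_o(h)u(h+1).$$
For $h\ge2$, subtract it from the same equation at $h-1$. This gives
$$\gamma\mu_o(h-1)w(h-1)=\gamma\lambda_o(h)w(h)+\kappa(h)u(h),$$
where $\kappa(h)=1-\gamma-2\gamma(\lambda_o(h)-\lambda_o(h-1))\ge0$. So $w(h)>0$ implies $w(h-1)>0$.

If $H<\infty$, then $w(H)=u(H)>0$. If $H=\infty$, then $u$ is positive and tends to zero, so $w(h)>0$ for infinitely many $h$. In both cases $w>0$ on $I$. Hence $\eta(h)=\gamma(\lambda_i(h)-\lambda_o(h))(u(h)+u(h+1))$ is decreasing.

b) Both expressions satisfy the recursion $F(h)=\gamma\lambda_mF(h+1)+\gamma\mu_mF(h-1)$. The second has the initial values of $\chi_m$. The first equals $1$ at $0$, is bounded on $I$, and takes equal values at $H$ and $H+1$ when $H<\infty$. By Lemma \ref{lem:max} a), these properties determine $\psi_m$.
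\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}
\begin{proof}
We prove (i)$\Rightarrow$(ii) in four steps.

\emph{Step 1: above the highest escalation state.}
For $h\in E$ we have $c\le V_o(h)\le R\gamma^h$, so $E$ is finite. Let
$$b=\max(E\cup\{0\}),\qquad A=V_o(b)/\psi_o(b).$$
We will see later that this is the $A$ of Theorem \ref{thm:formulas}. By \eqref{eq:down} and \eqref{eq:lower}, $0<A\le R$ and
\begin{equation}\label{eq:A}
V_o\ge A\psi_o,\quad\text{with equality for }h\ge b.
\end{equation}
The function $f=A\eta-c$ is nonincreasing by (i). From \eqref{eq:id1},
\begin{equation}\label{eq:above}
\Delta(h)=P_iD(h)+f(h)\quad\text{for }h>b.
\end{equation}
If $b=0$, go directly to Step 4.

\emph{Step 2: below the highest escalation state.}
Let $Z=V_i+K-A\psi_o$. By \eqref{eq:clip} and \eqref{eq:A}, $Z\ge V_o-A\psi_o\ge0$ and $Z(b)=0$. Since $\psi_o-P_i\psi_o=\eta$,
\begin{equation}\label{eq:Z}
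P_iZ-Z=f-(1-\gamma)K+(Q_i-V_i).
\end{equation}
Because $b\in E$, we have $V_o(b)<Q_o(b)$. Then \eqref{eq:down} gives
\begin{equation}\label{eq:strict}
V_o(h)>A\psi_o(h)\quad\text{for }0\le h<b.
\end{equation}
So $Z(b-1)>0$, and therefore $P_iZ(b)>0$. Also $Q_i(b)=V_i(b)$. Evaluating \eqref{eq:Z} at $b$ yields $f(b)>(1-\gamma)K$. As $f$ is nonincreasing,
\begin{equation}\label{eq:f}
f>(1-\gamma)K\quad\text{on }[1,b].
\end{equation}
Now \eqref{eq:Z} shows that $Z\le P_iZ$ on $[1,b]$. By Lemma \ref{lem:max} b), $Z$ is nonincreasing on $[0,b]$. On $[1,b-1]$ we conclude that
$$(P_o-P_i)V_i-c=f+(P_o-P_i)Z>(1-\gamma)K.$$
Substituting in \eqref{eq:id2},
\begin{equation}\label{eq:below}
\Delta>P_oD+(1-\gamma)K\quad\text{on }[1,b-1].
\end{equation}
The right side is at least $-\gamma L\ge-L$. Since also $b\notin S$, the set $S$ does not meet $[1,b]$.

\emph{Step 3: $E$ is an interval.}
Let $N=K-D\ge0$. On $I$ it satisfies $N\le\max\{0,K-\Delta\}$. So \eqref{eq:below} gives
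\begin{equation}\label{eq:N}
K-\Delta<P_oN,\quad N\le P_oN\quad\text{on }[1,b-1].
\end{equation}
Suppose $N(p)=0$ for some $p\in[0,b]$. As $N(b)=0$, Lemma \ref{lem:max} a) gives $N=0$ on $[p,b]$. The first inequality in \eqref{eq:N} then yields
\begin{equation}\label{eq:fill}
[p+1,b]\subseteq E.
\end{equation}
Taking $p=a:=\min E$ shows that $E=[a,b]$. If $K=0$ we can take $p=0$, so $a=1$.

\emph{Step 4: $S$ is an upper interval.}
If $S$ is empty, set $s=\infty$. Otherwise let $s=\min S$, which exceeds $b$. By \eqref{eq:above},
$$-L>\Delta(s)\ge-\gamma L+f(s).$$
So $f(h)<-(1-\gamma)L$ for all $h\ge s$. Using \eqref{eq:above} again,
$$\Delta+L<P_i(D+L)\quad\text{for }h\ge s.$$
Since $0\le D+L\le\max\{0,\Delta+L\}$, we get $D+L\le P_i(D+L)$ for $h>s$. Also $D(s)+L=0$. By Lemma \ref{lem:max} a), $D+L=0$ for all $h\ge s$. The last display now gives $\Delta<-L$ for $h>s$. This proves (ii).

\smallskip
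\emph{(ii)$\Rightarrow$(iii).} If $K=L=0$, then $\Delta\ge0$ below $s$ and $\Delta<0$ from $s$ on. Using tier $i$ exactly below $s$ is therefore optimal.

\smallskip
\emph{(iii)$\Rightarrow$(i).} Fix $n$ with $1\le n<H$. Take $C_o=K=L=0$ and $R=1$, and let $c$ range over the real interval $0\le c\le1$. Then $V_o=V_i=:V$. Changing $c$ to $c'$ changes the cost of any strategy by at most $|c-c'|/(1-\gamma)$. So each $\Delta(h)$ is continuous in $c$, and the sets
\begin{align*}
\mathcal C_1&=\{c:\Delta(h)\ge0\text{ for all }h\le n\},\\
\mathcal C_2&=\{c:\Delta(h)\le0\text{ for all }h>n\}
\end{align*}
are closed. At $c=0$ we have $V=\psi_i$ and $\Delta>0$, so $0\in\mathcal C_1\setminus\mathcal C_2$. At $c=1$ we have $\Delta\le\gamma-1$, so $1\in\mathcal C_2$. By (iii), every $c>0$ lies in one of the two sets. By connectedness, some $c>0$ lies in both.

For this $c$, the single threshold $n$ is optimal. Let $A'=V(n)/\psi_o(n)>0$. By \eqref{eq:down}, $V\ge A'\psi_o$, with equality for $h\ge n$. Hence
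$$A'\psi_o(n)=c+P_iV(n)\ge c+A'P_i\psi_o(n),$$
which says $A'\eta(n)\ge c$. On the other hand, $0\ge\Delta(n+1)=A'\eta(n+1)-c$. Thus $\eta(n)\ge\eta(n+1)$.

The statement on homogeneous services follows from Lemma \ref{lem:eta}.
\end{proof}

\subsection{Proof for Theorem \ref{thm:single}}
\begin{proof}
a) Here $D=0$. Write $V=V_o=V_i$. By Theorem \ref{thm:main}, $\Delta>0$ on $[1,b]$ and $\Delta\le0$ above $b$, so the single threshold $b$ is optimal. If $b=0$, then $A=R$, and \eqref{eq:above} gives $R\eta(1)\le c$. If $b\ge1$, then \eqref{eq:f} gives $R\eta(1)\ge A\eta(1)>c$.

b) For real $x$, let $v_n(x)$ solve recursion \eqref{eq:rho} with $v_{-1}(x)=\phi_ox$ and $v_0(x)=x$. Each $v_n$ is affine in $x$. The slopes satisfy $t_{-1}=\phi_o$, $t_0=1$ and $\gamma\mu_it_{n+1}=t_n-\gamma\lambda_it_{n-1}$. Since $1-\gamma\lambda_i>\gamma\mu_i$, induction gives $t_{n+1}\ge t_n\ge1$ for $n\ge0$.

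By definition, $v_n(\rho_1)=\rho_{n+1}$. Next,
$$\eta(1)=(\psi_o-P_i\psi_o)(1)=\phi_o-\gamma\lambda_i\phi_o^2-\gamma\mu_i.$$
Dividing by $\eta(1)$ shows that $v_1(\rho_0)=\rho_1$. Hence $v_n(\rho_0)=\rho_n$ for all $n\ge0$. It follows that
$$\rho_{n+1}-\rho_n=t_n(\rho_1-\rho_0)\ge\rho_1-\rho_0>0.$$

Suppose $b\ge1$. By \eqref{eq:f} and \eqref{eq:above}, $A\eta(b)>c\ge A\eta(b+1)$. Since $\eta(h)=\eta(1)\phi_o^{h-1}$ and $V(b)=A\phi_o^b$, this says that $x=V(b)/c$ satisfies $\rho_0<x\le\rho_1$. We also have $V(b+1)=\phi_oV(b)$, and $V=c+P_iV$ on $[1,b]$. Therefore $V(b-n)/c=v_n(x)$ for $0\le n\le b$. Taking $n=b$ gives
$$\rho_b<R/c\le\rho_{b+1}.$$
If $b=0$, then $R/c\le\rho_1$ by a). This proves the formula for $\bar h$.

Solving \eqref{eq:rho} gives $\rho_n=(1-\gamma)^{-1}+\beta_1\phi_i^{-n}+\beta_2\xi_i^{-n}$ for some constants $\beta_1,\beta_2$. Since $\rho_n\to\infty$ and $\xi_i>1$, we must have $\beta_1>0$. The asymptotic formula follows.
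\end{proof}

\subsection{Proof for Theorem \ref{thm:formulas}}
\begin{proof}
We keep $A=V_o(b)/\psi_o(b)$, and show that it has the stated value.

a) From $(o,h)$, consider the strategy that escalates, keeps tier $i$ until health equals $k$, de-escalates, keeps tier $o$ until health equals $h$, and repeats. Its cost $W$ satisfies
$$W=K+J_i(h)+\frac{\chi_i(h)}{\chi_i(k)}\Big(L+\frac{\psi_o(k)}{\psi_o(h)}W-J_i(k)\Big).$$
So $W=\alpha(h,k)\psi_o(h)$, and by \eqref{eq:A},
$$\alpha(h,k)\ge V_o(h)/\psi_o(h)\ge A.$$
If $b=0$, then $A=R$, as required. If $b\ge1$, the strategy with $(h,k)=(b,s)$ is $\pi^*$, so $\alpha(b,s)=A$. Inequality \eqref{eq:strict} at $h=0$ gives $A<R$. For $1\le h<b$ it gives $\alpha(h,k)>A$.

b), c) Let $Y_m=(J_m-V_m)/\chi_m$ on $I$, with $Y_m(\infty)=0$. Let $k_m$ be the lowest state at which $\pi^*$ leaves tier $m$, or $\infty$ if there is none. By the equality case of \eqref{eq:up}, $Y_m$ is constant up to and including $k_m$. If $k_m$ is finite, then $V_m(k_m)<Q_m(k_m)$, so \eqref{eq:up} gives $Y_m(k)<Y_m(k_m)$ for all $k>k_m$. Thus $k_m$ is the largest maximizer of $Y_m$.

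For $k>b$ we have $V_i(k)\le L+V_o(k)=L+A\psi_o(k)$. So the ratio in b) is at most $Y_i(k)$, with equality at $k=k_i=s$. This proves b). It also shows that $V_i=J_i-B\chi_i$ on $[1,b]$. The ratio in c) is therefore $(J_o-K-V_i)/\chi_o$. This is at most $Y_o$, with equality at $k_o=a$, which proves c).
\end{proof}

\subsection{Proof for Theorem \ref{thm:zone}}
\begin{proof}
a) If $a=1$ there is nothing to prove. So assume $a\ge2$, which forces $K>0$. Let $a'\le a$ be the lowest state with $\Delta\ge K$. Then $N(a')=0$, so \eqref{eq:fill} shows that $\pi_{a',b,s}$ is optimal. We prove that $a'\le\hd$.

We have $N>0$ on $[0,a'-1]$. By \eqref{eq:N} and Lemma \ref{lem:max} b), $N$ is strictly decreasing on $[0,a']$. So $D$ is strictly increasing there. On the same interval $J_o-V_o=Y_o(a)\chi_o$ is nondecreasing. Hence
$$U:=J_o-V_i=D+(J_o-V_o)$$
is strictly increasing on $[0,a']$. Moreover $U(0)=0$ and
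$$U-P_iU=R\eta-c+\sigma,\qquad\sigma:=Q_i-V_i.$$
The function $\sigma$ vanishes outside $S$. On $S$, \eqref{eq:above} gives
$$\sigma=-L-\Delta\le-(1-\gamma)L-f\le c-A\eta.$$

Fix $n\in[1,a']$ and let $\theta=R-c/\eta(n)$. By \eqref{eq:f}, $c/\eta(n)<A\le R$, so $\theta>0$. The bounded function $F=U-\theta\Psi$ vanishes at $0$, and
$$g:=F-P_iF=\frac{c\,\eta}{\eta(n)}-c+\sigma.$$
Since $\eta$ is nonincreasing, $g(k)\ge0$ for $k<n$, and $g(k)\le0$ for $k\ge n$ outside $S$. Every $k\in S$ exceeds $n$ and satisfies $g(k)\le(c/\eta(n)-A)\eta(k)<0$.

A path from $n$ to a state $k<n$ must pass through $n-1$, so $G(n,k)\le G(n-1,k)$ for such $k$. In the same way, $G(n,k)\ge G(n-1,k)$ for $k\ge n$. By \eqref{eq:green},
$$F(n)-F(n-1)=\sum_{k\in I}\big(G(n,k)-G(n-1,k)\big)g(k)\le0.$$
Consequently
$$\theta\big(\Psi(n)-\Psi(n-1)\big)\ge U(n)-U(n-1)>0.$$
Thus $\Psi$ is strictly increasing on $[0,a']$, and $a'\le\hd$.

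b) We have $Q_o\le R\psi_o$, and $Q_i\ge R\psi_i$ by \eqref{eq:lower}. So $\Delta\le R\Psi<K$ below $\hd$, and escalation is strictly suboptimal there. The upper bound in \eqref{eq:window} gives $K+J_i(\hd)<J_o(\hd)$. A policy that never escalates is therefore not optimal from $(o,\hd)$.

c) If $\hd=1$, apply a). If $\hd\ge2$, choose $c$ small enough that some $K$ satisfies \eqref{eq:window}. A two-threshold policy either escalates at $1$ or never escalates, and b) excludes both.

For a homogeneous service with $H=\infty$, we have $\Psi(h)=\phi_o^h-\phi_i^h$ with $\phi_o>\phi_i$. The inequality $\Psi(h+1)\le\Psi(h)$ is then equivalent to $(\phi_o/\phi_i)^h\ge(1-\phi_i)/(1-\phi_o)$. This gives the formula for $\hd$. At $h=1$ the inequality reads $\phi_o^2-\phi_i^2\le\phi_o-\phi_i$, that is, $\phi_o+\phi_i\le1$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:golden}}
\begin{proof}
It suffices to prove the upper bound for normalized costs, since adding $C_o/(1-\gamma)\ge0$ to both costs preserves it. Let $\pi^*=\pi_{a,b,s}$. We may assume $a\ge2$, so that $K>0$. We compare two candidates.

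\emph{The policy $\pi_{1,b,s}$.} It differs from $\pi^*$ only at the states $(o,h)$ with $1\le h<a$. Because $a\le b<s$, neither policy enters this set of states from outside. The two costs therefore agree outside it. From $(o,h)$ with $1\le h<a$, the cost of $\pi_{1,b,s}$ is
$$K+Q_i(h)=K+V_i(h)=V_o(h)+N(h).$$
Let $F=N-(K/R)V_o$. Then $F(0)=0$ and $F(a)\le0$. On $[1,a-1]$ we have $V_o=P_oV_o$, so $F\le P_oF$ there by \eqref{eq:N}. Lemma \ref{lem:max} a) gives $N\le(K/R)V_o$ on $[1,a-1]$. This policy is thus within a factor $1+K/R$ of optimal from every state.

\emph{The policy $\pi_{1,0,s}$.} We have $A\ge V_o(b)\ge K$. By \eqref{eq:A}, the cost of this policy from $(o,h)$ is
$$R\psi_o(h)\le(R/A)V_o(h)\le(R/K)V_o(h).$$
From $(i,h)$, it acts as $\pi^*$ does until the monitoring state becomes $o$. Since $R/K\ge1$, it is within a factor $R/K$ from these states too.

The upper bound now follows from $\min\{1+x,1/x\}\le\Phi$ for $x>0$.

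\emph{Sharpness.} Take $H=\infty$, $\lambda_o=1/4$, $\lambda_i=1/2$ and $\gamma=1-\varepsilon$. Let $C_o=L=0$, $C_i=\varepsilon^2$, $C_c=1$ and $K=1/\Phi$. The quadratic equation for $\phi_m$ can be written as
$$\varepsilon\phi_m=\gamma(1-\phi_m)(\mu_m-\lambda_m\phi_m).$$
As $\varepsilon\to0$, it gives $1-\phi_o=O(\varepsilon)$ and $1-\phi_i\sim\sqrt{2\varepsilon}$. With $n=\lceil\varepsilon^{-3/4}\rceil$, we get $\phi_o^n\to1$ and $\phi_i^n\to0$.

A two-threshold policy that escalates at $1$ costs at least $K+\phi_i$ from $(o,1)$, by \eqref{eq:lower}, whereas $V_o(1)\le1$. One that never escalates costs $\phi_o^n$ from $(o,n)$, whereas $V_o(n)\le K+J_i(n)\le K+\varepsilon+\phi_i^n$. So every two-threshold policy loses, from some state, a factor of at least
$$\min\Big\{K+\phi_i,\ \frac{\phi_o^n}{K+\varepsilon+\phi_i^n}\Big\}.$$
As $\varepsilon\to0$, this tends to $\min\{1+K,1/K\}=\Phi$.
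\end{proof}

\end{document}
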